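# Classifying Path Abstractions: A Converse to Well-Definedness and Monotonic Absorption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path abstraction simplifies a Markov chain by replacing every passage through a set of states with the first state of that passage. It has two correctness properties: the result is again a Markov chain, and earlier abstractions over subsets leave no trace. We ask which other operations have both properties. We consider local operations that preserve the behaviour outside the set and treat equally labelled states alike, and we identify chains that agree on the probability of every path to the goal. First, let the operation remove all transitions inside the set. Even if it may randomise or inspect the transition probabilities, the two properties force it to select states by fixed priorities. Without labels, only path abstraction, its time reversal, and state elimination remain. Second, let the operation be induced by an arbitrary function on words. Without labels, exactly eight such operations are correct. With labels, suppose that the function removes self-loops, or erases some non-empty word, or never tests states for equality. It is then correct exactly if it acts like the normal form of a confluent system of rules $a\to\varepsilon$, $ab\to a$, $ab\to b$, and $ab\to\varepsilon$. Finally, every correct function on words is also correct for expected rewards.

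## 1 Introduction

Probabilistic model checking often proceeds by summarising one part of a discrete-time Markov chain (DTMC) at a time. *Path abstraction*, due to Ábrahám et al. [1], does so for a set $A$ of states by connecting the entry states of $A$ directly to the states reached on leaving $A$. A sequence of such steps computes reachability probabilities, and retracing the sequence refines a counterexample.

Two properties make this work. The first is *well-definedness*: each step returns a DTMC, so that another step can follow. The second is *monotonic absorption*: abstracting over $A$ and then over $B\supseteq A$ has the same effect as abstracting over $B$ alone, so that intermediate sets can be chosen freely.

In the free monoid view of Hartmanns and Modderman [7, 9], path abstraction comes from a function on words, which keeps the first state of each passage through $A$. Many other functions suggest themselves. One could keep the most important state, the most frequent state, or both endpoints. One could also randomise, or let the choice depend on the transition probabilities. Some of these choices give much smaller models, but it is not clear which of them are correct.

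*State of the art.* Hartmanns and Modderman proved both properties for path abstraction [7], extended them to Markov reward models (MRMs) [8, 9], and mechanised the proofs [9]. State elimination [4] is another operation with both properties. We know of no converse to these results.

Several related facts are classical. Jacobsen and Pitman [10] and Pittenger [14] characterise random times and time changes that preserve the Markov property, under hypotheses that include conditional independence of past and future at these times. Markov processes can be split at an extremum [13]. Last-exit decompositions give Markov chains for random walks on tree-like groups and monoids [12] and for probabilistic pushdown automata [6]. Associative operations that always return one of their arguments were described by Länger [11]; see also [3].

*Our contributions.* We call an operation *correct* if it has both properties. Within the framework of Sec. 3, we prove the following.

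1. A correct operation that removes all transitions inside $A$ is a *priority rule* (Thm. 4.5). We assume neither continuity nor that the operation comes from a function on words.
2. Every confluent *table* of one- and two-letter erasing rules is correct (Thm. 4.4). Under any one of three side conditions, every correct function on words is equivalent to such a table (Thm. 4.6).
3. Without labels, no side condition is needed: there are exactly eight correct functions on words up to equivalence (Thm. 4.7).
4. For functions on words, correctness for DTMCs implies correctness for MRMs (Thm. 4.8).

The sufficiency proof adapts the last-exit idea of [6, 12], and the final algebraic step towards priorities is Länger's. The main work lies in the converses, because the hypotheses are much weaker than associativity. They compare only probabilities, which cannot distinguish paths with the same transition counts. They also contract all passages through a set at once, and never just one chosen factor of a path.

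*Outline.* Sects. 2 and 3 introduce laws of DTMCs and general abstraction schemes. Sec. 4 gives an example and states the classification, which we prove in Sec. 5.

## 2 Preliminaries

### 2.1 Words and Labels

We fix a universe $\mathbb U$ of states and a labelling $\ell\colon\mathbb U\to\Sigma$ in which every label is carried by infinitely many states. Labels may be sets of atomic propositions, priorities, or program locations. *Without labels* means $|\Sigma|=1$. A *renaming* is a permutation of $\mathbb U$ that preserves labels. A *fresh copy* of a state is a state with the same label that is not otherwise in use.

We write $\varepsilon$ for the empty word. An *$A$-block* of a word is a maximal non-empty factor with all its letters in $A$. A *run* is an $\{a\}$-block for some state $a$.

### 2.2 Markov Chains and Their Laws

The initial state $s_0$ and the goal $g$ are two symbols outside $\mathbb U$.

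**Definition 2.1.** A *DTMC* consists of a finite set $S\subseteq\mathbb U$ and probabilities $\mathbf P(st)$ for $s\in S\cup\{s_0\}$ and $t\in S\cup\{g\}$, with $\sum_t\mathbf P(st)\le1$. We require the *inner matrix* $(\mathbf P(st))_{s,t\in S}$ to have spectral radius below $1$. Extending $\mathbf P$ multiplicatively to paths, the *law* of the DTMC is
$$\mu(x)=\mathbf P(s_0xg)\quad\text{for }x\in S^*,\qquad \mu(x)=0\quad\text{otherwise.}$$

Every reachability problem takes this form after adding $s_0$ and $g$ and deleting the states that cannot reach $g$. The law records the probabilities of exactly those paths from which counterexamples are built.

The *words of* $\mu$ are those with $\mu(x)>0$, and a state is *used* if it occurs in one of them. The *graph* of $\mu$ has the used states as vertices and the factors of length two of its words as edges. It is *loop-free* if it has no edge $aa$. We write $\delta_x$ for the unit mass at $x$, which is a law if the letters of $x$ are distinct.

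Every law satisfies the *crossover identity*
$$\mu(uav)\,\mu(u'av')=\mu(uav')\,\mu(u'av)\qquad(a\in\mathbb U).\tag{1}$$
The next lemma is the usual Doob transform.

**Lemma 2.2.** *Let $Q$ assign non-negative weights to the transitions over a finite set $S$. If $\sum_xQ(s_0xg)\le1$, then $x\mapsto Q(s_0xg)$ is a law.*

*Proof.* Delete the unused states. For every remaining $s\in S$, the total weight $h(s)$ of the paths from $s$ to $g$ is positive and finite. Put $h(s_0)=h(g)=1$ and $\mathbf P(st)=Q(st)h(t)/h(s)$. All row sums are at most $1$, every state of $S$ reaches $g$, and the factors $h$ cancel along $s_0xg$. ∎

In particular, reversing all words maps laws to laws. Where an argument below has a mirror image, we give only one of the two.

## 3 A Free Monoid View on Abstraction Schemes

Let $W$ be the inner matrix restricted to $A$. The total weight of the passages through $A$ from $a$ to $b$ is $(\mathbf 1-W)^{-1}(a,b)$. We let an abstraction distribute this weight over replacement words in any way.

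**Definition 3.1.** A *scheme* assigns to every finite $A\subseteq\mathbb U$, and every substochastic matrix $W$ on $A$ of spectral radius below $1$, non-negative $A\times A$ matrices $K_y$ for $y\in A^*$ such that
$$\sum\nolimits_yK_y=(\mathbf 1-W)^{-1}.$$
The assignment must commute with renamings. The scheme is *complete* if always $K_y=0$ for $|y|\ge2$.

To apply a scheme to a DTMC and a set $A\subseteq\mathbb U$, take the matrices assigned to $A\cap S$ and the restriction of the inner matrix to $A\cap S$. Write a word over $S$ as $y_0t_1y_1\cdots t_ry_r$, with $t_i\notin A$ and $y_i\in A^*$. With $t_0=s_0$ and $t_{r+1}=g$, its new weight is
$$\prod_{i=0}^r\Big([y_i=\varepsilon]\,\mathbf P(t_it_{i+1})+\sum_{a,b\in A\cap S}\mathbf P(t_ia)\,K_{y_i}(a,b)\,\mathbf P(bt_{i+1})\Big),\tag{2}$$
where the bracket is $1$ if its condition holds and $0$ otherwise. Summing over the $y_i$ shows that every sequence of states outside $A$ keeps its probability. In particular, the total mass is preserved.

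**Definition 3.2.** A scheme is *well-defined* if (2) depends only on $A$ and the law $\mu$ of the DTMC, and is again a law. We then denote it by $T_A\mu$, and abbreviate $T_{\mathbb U}$ to $T$. A well-defined scheme is *correct* if it is also *monotonically absorbing*:
$$T_BT_A\mu=T_B\mu\qquad\text{for all laws }\mu\text{ and all }A\subseteq B.$$
Two schemes are *equivalent* if they have the same operators $T_A$.

**Definition 3.3.** A *path rule* is a function $\rho\colon\mathbb U^*\to\mathbb U^*$ with $\rho(\varepsilon)=\varepsilon$ that commutes with renamings. The word $\mathrm{red}_\rho(A,x)$ results from applying $\rho$ to every $A$-block of $x$.

Every letter of $\rho(x)$ occurs in $x$, since otherwise we could swap it with a fresh copy. Apart from this, a path rule may delete, reorder, and duplicate letters freely. It defines a scheme in which $K_y(a,b)$ is the weight of the words $x$ from $a$ to $b$ with $\rho(x)=y$. Eq. (2) then becomes
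$$(T_A\mu)(z)=\sum\nolimits_{x:\ \mathrm{red}_\rho(A,x)=z}\mu(x).\tag{3}$$
If $\rho$ returns the first letter, then (3) is the law of the path abstraction of [7, 9]. The removal of non-input states in those papers does not affect the law.

We record some consequences of (2) for well-defined schemes. The law $T_A\mu$ uses only states that $\mu$ uses, and $T(c\mu)=c\,T\mu$ for $c\in[0,1]$. Let $\mu_{a,b}$ be the restriction of $\mu$ to the words with first letter $a$ and last letter $b$. It is a law with the same inner matrix, so
$$T\mu=\mu(\varepsilon)\,\delta_\varepsilon+\sum\nolimits_{a,b}T\mu_{a,b}.\tag{4}$$

The following lemma compares two schemes.

**Lemma 3.4.** *Let $T$ and $T'$ belong to correct schemes, and call a law $\lambda$ good if $T\lambda=T'\lambda$. Let $\mu$ be a law and $A\subseteq\mathbb U$. Suppose that every law whose graph is contained in the graph of $\mu$ restricted to $A$ is good. Then $T_A\mu=T'_A\mu$, and this law is good if and only if $\mu$ is.*

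*Proof.* Represent $\mu$ by a DTMC without unused states. An entry $K_y(a,b)$ matters in (2) only if $\mathbf P(bt)>0$ for some $t\notin A$. Restrict the DTMC to $A\cap S$, and give it the single entry $s_0a$ of probability $1$ and the single exit $bg$ of probability $\mathbf P(bt)$. Its law $\lambda$ is good, and $(T\lambda)(y)=K_y(a,b)\,\mathbf P(bt)$. The two schemes therefore agree on all entries that matter. The last claim follows from $TT_A=T$ and $T'T'_A=T'$. ∎

## 4 The Correct Abstractions

### 4.1 Motivating Example

Consider the DTMC whose paths are
$$s_0\,p_i\,a_i\,c\,b_j\,q_j\,g\qquad(1\le i,j\le m),$$
each with probability $1/m^2$. Let $A$ consist of the $a_i$, the $b_j$, and $c$. Path abstraction creates $m^2$ transitions $a_iq_j$. Keeping the last state of each block, or eliminating $A$, also creates $m^2$ transitions. Keeping $c$ instead creates only $2m$, and shows that every path to the goal passes through $c$.

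We can achieve this by giving $c$ a higher label than the other states and keeping the first state of highest label in each block. We will see that this rule is correct on all DTMCs.

Equally natural rules fail. Suppose that we keep both endpoints of each block. A law with words $b,ab,bc,abc$ then turns into a function with support $\{b,ab,bc,ac\}$, which violates (1). Suppose instead that we keep the most frequent state, preferring the earliest in a tie. For a law with words $ab,abb,abbb,\ldots$, abstraction over $\{a,b\}$ gives positive mass to $b$. After a prior abstraction over $\{b\}$, it gives none.

### 4.2 Tables and Priority Rules

**Definition 4.1.** A *table* is a string rewriting system over $\mathbb U$ that is invariant under renamings and has the following form. Some states $a$ are *silent* and have the rule $a\to\varepsilon$. Each word $ab$ of two non-silent states, possibly equal, has at most one of the rules
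$$ab\to a,\qquad ab\to b,\qquad ab\to\varepsilon.$$

All rules shorten words, and left-hand sides overlap only in words $abc$. By the critical pair criterion [2], a table is confluent if and only if, whenever $ab$ and $bc$ both have rules, the two ways of rewriting $abc$ have a common descendant. Every word $x$ then has a unique irreducible descendant $\nu(x)$, its *normal form*, and $\nu$ is a path rule.

Let $\mathsf L$ be the set of label pairs $(\ell(a),\ell(b))$ with $a\ne b$ and $ab\to a$. Define $\mathsf R$ likewise for $ab\to b$. Tables that remove self-loops have a simple description.

**Lemma 4.2.** *Suppose that a table has a rule for $aa$ for every non-silent $a$. It is confluent if and only if*

1. *there is no rule $ab\to\varepsilon$ with $a\ne b$,*
2. *$\mathsf L$ and $\mathsf R$ are transitive, and*
3. *if $aa\to\varepsilon$, then there is no rule $ab\to a$ or $ba\to a$ with $b\ne a$.*

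*Proof.* Suppose that the table is confluent. If $ab\to\varepsilon$ with $a\ne b$, then $aab$ rewrites to $a$, and also to $\varepsilon$ or $b$. This proves 1. If $ab\to a$ and $bc\to b$ for distinct states, then $abc$ rewrites to both $ac$ and $a$, so $ac\to a$. If $aa\to\varepsilon$ and $ab\to a$, then $aab$ rewrites to both $b$ and $\varepsilon$. With their mirror images, these observations prove 2 and 3.

Conversely, assume 1–3. The two reducts of $aaa$ coincide. For $a\ne b$, both reducts of $aab$, and of $abb$, rewrite to the right-hand side of the rule for $ab$. Now let $a\ne b\ne c$.

- If both rules delete $b$, both reducts of $abc$ are $ac$.
- If both rules keep $b$, both reducts rewrite to $b$.
- If $ab\to a$ and $bc\to b$, we need $ac\to a$. This follows from 2 if $a\ne c$, and from 3 if $a=c$.

The remaining case is the mirror image of the last one. ∎

**Definition 4.3.** A *priority rule* is given by a set of silent labels and a partition of the other labels into linearly ordered *levels*, each of type *first* or *last*. It maps a word of silent states to $\varepsilon$. From any other word it keeps a single state: the first or last one, according to the type, in the highest level that occurs.

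A priority rule is the normal form of a confluent table. Take its values on silent letters and on non-silent pairs as rules. Lemma 4.2 applies, rewriting preserves the selected state, and irreducible words have length at most one.

Tables also cover other familiar reductions. With $aa\to a$ and $\mathsf L$ the equality of labels, a table removes stuttering from the sequence of labels. With $\mathsf L$ a linear order $\ge$ instead, it keeps the states at which the label reaches a new maximum. The rules $ab\to\varepsilon$ for a call $a$ and a matching return $b$ have no overlaps; they erase well-matched factors, as in the summarisation of recursive programs.

### 4.3 The Classification

**Theorem 4.4.** *The normal form of every confluent table is a correct path rule.*

Our first converse covers all complete schemes, including randomised ones and those that depend on $W$.

**Theorem 4.5.** *A complete scheme is correct if and only if it is equivalent to a priority rule. Without labels, there are exactly three up to equivalence: keep the first state, keep the last state, or keep none.*

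Our second converse allows transitions inside $A$ to remain.

**Theorem 4.6.** *Let $\rho$ be a path rule that satisfies at least one of the following conditions:*

- *(a) it removes self-loops: $\rho(aa)\ne aa$ for all $a$;*
- *(b) it erases some word: $\rho(w)=\varepsilon$ for some $w\ne\varepsilon$;*
- *(c) it never tests equality: it commutes with all label-preserving maps $\mathbb U\to\mathbb U$.*

*Then $\rho$ is correct if and only if it is equivalent to the normal form of a confluent table.*

**Theorem 4.7.** *Without labels, a path rule is correct if and only if it is equivalent to one of the following eight, which are pairwise inequivalent.*

| Rule | Image of $aabbabcc$ |
|---|---|
| keep everything | $aabbabcc$ |
| rewrite $aa\to a$ | $ababc$ |
| rewrite $aa\to\varepsilon$ | $ab$ |
| keep the first run | $aa$ |
| keep the last run | $cc$ |
| keep the first state (path abstraction) | $a$ |
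| keep the last state | $c$ |
| keep nothing (state elimination) | $\varepsilon$ |

An MRM adds real rewards $R(st)$ to the transitions of a DTMC. Let $R(x)$ be their sum along $s_0xg$. As in [9], the reward of an abstract path is the conditional expectation
$$R_A=T_A(\mu R)\,/\,T_A\mu$$
on the words of $T_A\mu$. Here (3) is applied to the pointwise product $\mu R$.

**Theorem 4.8.** *For every correct path rule and every MRM, $R_A$ is finite and is a sum of transition rewards. Moreover, $(R_A)_B=R_B$ for $A\subseteq B$.*

*Remark 4.9.* Well-definedness alone is far from rigid. For $0\le\theta\le1$, the matrices
$$K_c(a,b)=(\mathbf 1-W)^{-\theta}(a,c)\cdot(\mathbf 1-W)^{\theta-1}(c,b),$$
defined by binomial series, form a complete scheme. It keeps a random position of each block, with a distribution that depends only on the block's length. It is well-defined by its product form and Lemma 2.2. By Thm. 4.5, it is correct only for $\theta\in\{0,1\}$.

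*Remark 4.10.* No finite list exists for schemes that are neither complete nor path rules. Fix $\theta\in(0,1)$, and eliminate the states of $A$ whose probability of returning to themselves within $A$ exceeds $\theta$. For used states, this probability is determined by the law. It grows with $A$, and it is unchanged by eliminating other states of $A$. Hence every $\theta$ gives a correct scheme, and laws with a single self-loop distinguish these schemes.

## 5 Proving the Classification

We first prove that tables are correct (5.1) and treat complete schemes (5.2). We then translate correctness of path rules into statements about words (5.3), classify path rules (5.4, 5.5), and add rewards (5.6).

### 5.1 Tables Are Correct

*Proof of Thm. 4.4.* Let $A\subseteq B$. Every $A$-block lies in a $B$-block, and rewriting it does not change the normal form of that $B$-block. Hence $\mathrm{red}_\nu(B,\mathrm{red}_\nu(A,x))=\mathrm{red}_\nu(B,x)$, which gives monotonic absorption.

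For well-definedness, keep only the rules whose letters lie in $A$. We read $xg$ from left to right, using a stack that initially holds $s_0$. A letter $b$ with the rule $b\to\varepsilon$ is skipped. For any other letter $b$, let $a$ be the top of the stack.

- If $ab\to b$ with $a\ne b$, pop $a$ and process $b$ again.
- If $ab\to a$, discard $b$.
- If $ab\to\varepsilon$, pop $a$ and discard $b$.
- If $ab$ has no rule, push $b$.

The stack is always an irreducible descendant of the input read so far. It therefore ends as $s_0\,\mathrm{red}_\nu(A,x)\,g$.

Let $D(a,b)$ be the set of words $w$ with the following property: when $wb$ is processed from the one-element stack $a$, that entry is never popped, and the final $b$ is pushed directly on top of it.

The procedure never looks beneath an entry without popping it. So the final stack is $y_0y_1\cdots y_{r+1}$, with $y_0=s_0$ and $y_{r+1}=g$, exactly if
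$$xg=w_0y_1w_1y_2\cdots w_ry_{r+1}\qquad\text{with }w_i\in D(y_i,y_{i+1}).$$
This factorisation is unique, because the displayed $y_i$ are the pushes that are never undone. Hence
$$(T_A\mu)(y_1\cdots y_r)=\prod_{i=0}^rQ(y_iy_{i+1}),\qquad Q(ab)=\sum_{w\in D(a,b)}\mathbf P(awb).$$
These sums converge because the inner matrix has spectral radius below $1$. By Lemma 2.2, $T_A\mu$ is a law. ∎

### 5.2 Complete Schemes

*Proof of Thm. 4.5.* Priority rules are correct by Thm. 4.4. Conversely, fix a correct complete scheme. We read off a priority rule from laws with a single path, and then extend the agreement to all laws.

*Step 1: the priorities.* For a word $x$ with distinct letters, let $F(x)=T\delta_x$. We have $F(a)=\kappa\delta_a+(1-\kappa)\delta_\varepsilon$ for some $\kappa$,and $TT=T$ gives $\kappa^2=\kappa$. Call $a$ *silent* if $\kappa=0$.

Call a law *short* if its words have distinct letters and length at most two. By (4), a short law satisfies $T\mu=\sum_x\mu(x)F(x)$.

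For distinct non-silent $a,b$, write
$$F(ab)=l_{ab}\delta_a+r_{ab}\delta_b+e_{ab}\delta_\varepsilon.$$
The coefficients are non-negative, sum to $1$, and depend only on the labels. Let $a,b,c$ be distinct and non-silent. Abstracting $\delta_{abc}$ over $\{a,b\}$ or over $\{b,c\}$ gives a short law. Applying $T$ to both yields
$$l_{ab}F(ac)+r_{ab}F(bc)+e_{ab}\delta_c=l_{bc}F(ab)+r_{bc}F(ac)+e_{bc}\delta_a.\tag{5}$$

Choose $b$ as a fresh copy of $a$, and evaluate (5) at the word $a$. We get
$$l_{ab}l_{ac}=l_{ac}l_{ab}+r_{ac}l_{ac}+e_{ac}.$$
Thus $e_{ac}=0$ and $l_{ac}r_{ac}=0$, so $F(ac)$ is $\delta_a$ or $\delta_c$. This partitions the pairs of non-silent labels into two relations $\mathsf L$ and $\mathsf R$. Both are transitive by (5).

We now argue as in Länger's theorem [3, 11]. Put $\alpha>\beta$ if $(\alpha,\beta)\in\mathsf L$ and $(\beta,\alpha)\in\mathsf R$. This is a strict partial order. Two labels are incomparable exactly if both ordered pairs lie in $\mathsf L$ or both lie in $\mathsf R$. By transitivity, $(\alpha,\alpha)$ and $(\beta,\beta)$ then lie in the same relation. So no label takes part in both kinds of incomparability, and incomparability is an equivalence relation. Its classes are linearly ordered by $>$, and each has type first or last.

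Let $T'$ belong to the resulting priority rule, and use *good* as in Lemma 3.4. Short laws over non-silent states are good, as are loop-free laws over one state. By Lemma 3.4, it suffices to prove that all laws are good.

*Step 2: two-cycles.* Let $\mu$ be a loop-free law over two non-silent states $a,b$. If it has at most one edge, it is short. Assume that it has both edges.

Suppose first that $\ell(a)=\ell(b)$, of type first up to mirroring. By (4), we may assume that all words of $\mu$ start with $a$. Let $\tilde\mu$ result from inserting a fresh copy $z$ of $a$ into every transition $ab$. Its graph is the cycle $a\to z\to b\to a$. Any two of these states span a single edge, so abstractions of $\tilde\mu$ over them follow the priority rule.

In particular, $T_{\{a,z\}}\tilde\mu=\mu$. Moreover, each word of $T_{\{a,b\}}\tilde\mu$ consists of $a$ followed by a word over $\{z,b\}$. By completeness, a further abstraction over $\{z,b\}$ leaves only words among $a,az,ab$. On this short law, $T$ moves all mass to $a$. Thus $T\mu=T\tilde\mu$ is concentrated on $a$, and $\mu$ is good.

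Now let the labels differ. Name the states so that the level of $a$ is at least that of $b$, and assume up to mirroring that it has type first. Define $\tilde\mu$ as before; again $T_{\{a,z\}}\tilde\mu=\mu$. Abstracting $\tilde\mu$ over $\{z,b\}$ deletes every $b$ except an initial one. The previous case then lets us abstract over $\{a,z\}$, which leaves only words among $\varepsilon,a,b,ba$. This law is short, so $\tilde\mu$ and $\mu$ are good by Lemma 3.4.

*Step 3: loop-free laws over non-silent states.* We use induction on the size of the set $S$ of used states, and assume $|S|\ge3$. Choose $c\in S$ in the highest level that occurs, of type first up to mirroring, and choose any other $d\in S$. Abstract successively over
$$S-\{c\},\qquad S-\{d\},\qquad\{c,d\}.$$
These are proper subsets, and the priority rule creates no self-loops here. Lemma 3.4 therefore applies at each step.

After the first step, every edge is incident to $c$, so $d$ can be followed only by $c$. After the second, every edge is incident to $d$. Also, $d$ can still be followed only by $c$, since a block that starts with $c$ is replaced by $c$. States other than $c,d$ thus occur only as first letters. The third step gives a short law, so $\mu$ is good.

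*Step 4: one state with a self-loop.* Suppose first that the only used state $a$ is silent. Insert a fresh copy $z$ into every transition $aa$, obtaining $\tilde\mu$. Then $T_{\{z\}}\tilde\mu=\mu$, while $T_{\{a\}}\tilde\mu$ does not use $a$. Hence $T\mu=T\tilde\mu$ uses neither $z$ nor $a$, as required.

Now let $a$ be non-silent, of type first up to mirroring. For a self-loop of probability $p\in[0,1)$, write $K_a=\kappa(p)/(1-p)$. Thus a block over $a$ is kept with probability $\kappa(p)$ and erased otherwise. We know that $\kappa(0)=1$. Assume for a contradiction that $\eta=1-\kappa(q)>0$ for some $q$.

Let $\kappa(p)=1$ and $0<w<1$, and let $b$ be a fresh copy of $a$. Let $\mu_p$ be the law given by
$$\mathbf P(s_0a)=1,\quad \mathbf P(aa)=p,\quad \mathbf P(ab)=(1-p)w,\quad \mathbf P(ag)=(1-p)(1-w),$$
$$\mathbf P(bb)=q,\quad \mathbf P(ba)=1-q.$$
Then $T_{\{a\}}\mu_p=\mu_0$. Insert another fresh copy $z$ into every transition $ab$ of $\mu_0$, obtaining $\tilde\mu$ with $T_{\{a,z\}}\tilde\mu=\mu_0$. The law $T_{\{b\}}\tilde\mu$ is loop-free, and all its words are non-empty. By Step 3,
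$$(T\mu_p)(\varepsilon)=(TT_{\{b\}}\tilde\mu)(\varepsilon)=0.$$

On the other hand, $T_{\{b\}}\mu_p$ has a self-loop at $a$ of probability $p'=p+(1-p)w\eta$. If $\kappa(p')<1$, a further abstraction over $\{a\}$ gives positive mass to $\varepsilon$. By (4), this mass survives $T$, which is impossible. So $\kappa(p')=1$.

Varying $w$ shows that $\kappa(p)=1$ implies $\kappa=1$ on $[p,\,p+(1-p)\eta)$. Starting from $p=0$, we obtain $\kappa=1$ on $[0,\,1-(1-\eta/2)^n]$ for every $n$. This contradicts $\kappa(q)<1$.

*Step 5: all laws.* By Step 4, Lemma 3.4 applies to every singleton. Abstract over each silent state in turn, and then over each remaining state. The result is loop-free and uses only non-silent states, so it is good by Step 3. ∎

### 5.3 From Probabilities to Words

Fix a correct path rule $\rho$ with image $I=\rho(\mathbb U^*)$.

Two words $x,x'$ are in the same *class* if $s_0xg$ and $s_0x'g$ contain every transition equally often. This is the equivalence underlying Markov exchangeability [5]. Classes are finite, and their words share length, letter counts, first letter, and last letter. A word is alone in its class if it has length at most three, has distinct letters, or alternates between two letters.

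We write finitely supported real functions on words as formal sums. Let $[C]$ be the sum of the words in a class $C$, and let $\mathcal X$ be the linear span of all $[C]$. Eq. (3) defines $T_A$ linearly on formal sums.

**Lemma 5.1.** *Every $T_A$ maps $\mathcal X$ into itself, and $T_BT_A=T_B$ on $\mathcal X$ for $A\subseteq B$. Two correct path rules with $T=T'$ on $\mathcal X$ are equivalent.*

*Proof.* A law over $S$ equals $\sum_Cm_C(\mathbf P)[C]$, where the $m_C$ are distinct monomials in the transition probabilities. These probabilities can range freely over $(0,1/(|S|+1))$, so we may compare coefficients of power series. Doing so in $(T_A\mu)(y)=(T_A\mu)(y')$, for $y,y'$ in one class, proves the first claim. Doing so in $T_BT_A\mu=T_B\mu$ proves the second. Finally, agreement on $\mathcal X$ makes all laws good, and Lemma 3.4 applies. ∎

In particular,
$$\rho(\mathrm{red}_\rho(A,x))=\rho(x)\qquad\text{if }x\text{ is alone in its class.}\tag{6}$$

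**Lemma 5.2.** *The set $I$ is a union of classes, and $T[C]=[C]$ for each class $C\subseteq I$. Moreover, $I$ is the set of irreducible words of a table whose rules all have the form $x\to\rho(x)$.*

*Proof.* The set $I$ is the union of the supports of the sums $T[C]\in\mathcal X$, and hence a union of classes. Each $T[C]$ is non-negative, finitely supported, and fixed by $T$. So $\rho$ permutes its support. Every word of $I$ is therefore periodic under $\rho$, which makes $\rho$ injective on $I$. For $C\subseteq I$, the equation $T(T[C])=T[C]$ now gives $T[C]=[C]$.

Applying (1) to $T\mu$, for DTMCs with all transitions positive, shows that $I$ is closed under crossover:
$$uav,\ u'av'\in I\ \Longrightarrow\ uav'\in I.$$

Suppose that $a$ occurs in a word of $I$. By crossover, it occurs exactly once in some word of $I$; let $C$ be the class of that word. If $\rho(a)=\varepsilon$, then $TT_{\{a\}}[C]$ does not contain $a$, although it equals $[C]$. So $\rho(a)\in a^+$, and crossover gives $a\in I$. Hence $\rho(a)=a$.

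Call the states that occur in no word of $I$ silent; they satisfy $\rho(a)=\varepsilon$. Crossover with one-letter words shows that $I$ is closed under factors. Another use of crossover shows that a word of non-silent states lies in $I$ exactly if all its factors of length two do.

It remains to prove $|\rho(ab)|\le1$ for non-silent $a,b$ with $ab\notin I$. This is clear if $a=b$. Otherwise put $y=\rho(ab)$, and assume $|y|\ge2$. A law with words $a,b,ab$ is mapped to a law with words $a,b,y$. If $y$ repeated a letter, crossover would produce a longer word. So $y=ba$. Now take a law with words $ab$ and $at$, where $t\notin\{a,b\}$. Abstracting over $\{a,b\}$ gives the support $\{ba,at\}$, which violates (1). ∎

We call this table the *table of $\rho$*. We will also need (1) for the matrices of the scheme.

**Lemma 5.3.** *If all row sums of $W$ are below $1$, then for all $e,i,j,i',j'\in A$ and $u,v,u',v'\in A^*$,*
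$$K_{uev}(i,j)\,K_{u'ev'}(i',j')=K_{uev'}(i,j')\,K_{u'ev}(i',j).$$

*Proof.* Give each $i\in A$ its own predecessor $p_i$ and successor $q_i$ outside $A$, with transitions $s_0p_i$, $p_ii$, $iq_i$, and $q_ig$ of small positive probability. Apply (1) to the words $p_i\,uev\,q_j$ and $p_{i'}\,u'ev'\,q_{j'}$ under $T_A\mu$, and cancel the added probabilities. ∎

We say that two path rules *agree* on a class $C$ if $T[C]=T'[C]$.

**Lemma 5.4.** *Let $\nu$ be a correct path rule that fixes every word of $I$ and shortens every other word. Suppose that $\rho$ and $\nu$ agree on all classes of length below $n$, and let $C$ have length $n$. They agree on $C$ if $C\subseteq I$, or if the words of $C$ have a factor $ab\notin I$ and a letter outside $\{a,b\}$.*

*Proof.* The first case is Lemma 5.2. In the second, put $A=\{a,b\}$; we allow $a=b$. Replacing an $A$-block by another word of that block's class keeps a word in $C$. So $[C]$ is a sum of products
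$$u_0[C_1]u_1\cdots[C_r]u_r,$$
where the $u_i$ avoid $A$ and the $C_i$ are the classes of the blocks. These classes are shorter than $n$, and thus $T_A[C]=T'_A[C]$. This element of $\mathcal X$ contains only words shorter than $n$. Therefore
$$T[C]=TT'_A[C]=T'T'_A[C]=T'[C].\qquad∎$$

### 5.4 Path Rules with Labels

*Proof of Thm. 4.6.* One direction is Thm. 4.4. For the other, let $\rho$ be correct. We show that its table is confluent and that its normal form $\nu$, with operators $T'_A$, agrees with $\rho$ on all classes. Confluence follows once we know that
$$\rho(\rho(ab)\,c)=\rho(a\,\rho(bc))\tag{7}$$
whenever $ab$ and $bc$ have rules.

*Case (c).* Any word $uvw$ is the image of a word with distinct letters under a label-preserving map. Apply (6) to that word, with $A$ the letters at the positions of $v$, and map back. This gives $\rho(u\rho(v)w)=\rho(uvw)$. Hence (7) holds and $\rho\circ\nu=\rho$. Since $T'[C]\in\mathcal X$ is supported in $I$, we get $T[C]=TT'[C]=T'[C]$.

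*Case (b).* We build a separator that allows us to rewrite a single occurrence of a factor. Let $C_0$ be the class of a non-empty word that $\rho$ erases. Then $T[C_0]=m\varepsilon+\xi$, where $m\ge1$ and $\xi\in\mathcal X$ is supported on non-empty words of $I$. The signed sum
$$\zeta=([C_0]-\xi)/m\in\mathcal X$$
contains only non-empty words, and $T\zeta=\varepsilon$.

Let $C$ be a class whose words contain a factor $ab$ that has a rule. Regard the transitions of $s_0xg$, for $x\in C$, as the distinguishable edges of a multigraph. Each word of $C$ is spelled by the same number $N$ of Euler trails from $s_0$ to $g$.

Fix one edge $e^*$ from $a$ to $b$. For every other edge $e$ between states of $\mathbb U$, choose a renamed copy $\zeta_e$ of $\zeta$ over a set $Y_e$ of fresh states, with the $Y_e$ pairwise disjoint. In each Euler trail, insert $\zeta_e$ at the edge $e$, for all such $e$. Expand multilinearly, and let $\Xi$ be the sum over all trails.

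We claim that $\Xi\in\mathcal X$. It suffices to check this when each $\zeta_e$ is replaced by a single class sum. The resulting words are distinct and have the same transition counts. Conversely, a word with these counts enters and leaves each $Y_e$ exactly once, at the endpoints of $e$. Its $Y_e$-block lies in the chosen class, and deleting these blocks leaves an Euler trail. So we obtain a whole class, which proves the claim.

Abstracting $\Xi$ over the sets $Y_e$, one at a time, gives $N[C]$. Alternatively, abstract over $\{a,b\}$ first. All $\{a,b\}$-blocks are single letters, except for the factor $ab$ at $e^*$, so only this factor changes. Abstracting over the $Y_e$ afterwards gives an element $\Xi'\in\mathcal X$. It is the sum, over all Euler trails, of the word obtained by applying the rule at $e^*$. By Lemma 5.1,
$$N\,T[C]=T\Xi=T\Xi'.\tag{8}$$

For $C=\{abc\}$, we have $N=1$ unless $a=b=c$, in which case (7) is trivial. Applying (8) to each of the two edges gives (7). So the table is confluent.

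We now prove agreement by induction on the length. Classes in $I$ are covered by Lemma 5.2. If $C$ has a factor $ab$ with a rule, then the words of $\Xi'$ are shorter, and (8) gives
$$N\,T[C]=T'\Xi'=N\,T'[C].$$
If $C$ contains a silent state $a$, then $T_{\{a\}}$ deletes all its occurrences, because $I\cap a^*=\{\varepsilon\}$. The same argument applies with $T_{\{a\}}[C]$ in place of $\Xi'/N$.

*Case (a).* We may assume that (b) fails. Then no state is silent, no rule has an empty right-hand side, and $aa\to a$ for every $a$. By (6), Eq. (7) holds for distinct letters, so $\mathsf L$ and $\mathsf R$ are transitive. The table is confluent by Lemma 4.2.

Suppose that $\rho$ and $\nu$ disagree on a class, and choose one of minimal length $n$. Clearly $n\ge3$. The class has more than one letter, since $\rho(a^n)\in I\cap a^+=\{a\}$. By Lemma 5.4, it consists of a single word $x\notin I$ that alternates between two states $a,b$.

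Up to exchanging names and mirroring, we have $ab\to a$. Then $I\cap\{a,b\}^+\subseteq\{a,b,ba\}$. Let $z$ be a fresh copy of $b$.

*Length $n=3$.* Take the matrix $W$ on $\{a,b\}$ with $W(a,b)=W(b,a)=t$ and zero diagonal. The entries of the $K_y$ are power series in $t$. The *order* of such a series is its least exponent.

Let $x=aba$, so that $\nu(x)=a$. Lemma 5.3 gives
$$K_{ba}(a,a)\,K_b(b,b)=K_b(a,b)\,K_{ba}(b,a).$$
If $\rho(aba)=ba$, the left side has order $2$. The right side has order at least $3+1$, because $\rho(ab)=a$. This is impossible.

Suppose that $\rho(aba)=b$. The words $abaz$ and $azba$ are alone in their classes. Applying (6) to $abaz$, with $\{a,z\}$ and with $\{a,b\}$, gives $b=\rho(bz)$. By renaming, $\rho(zb)=z$. Applying (6) to $azba$, with $\{a,z\}$ and with $\{z,b\}$, now gives $\rho(aba)=\rho(aza)$. This says that $b=z$, a contradiction. Hence $\rho(aba)=a$.

Let $x=bab$, and put $y=\rho(ba)=\nu(x)$. If $y=b$, this is the previous case with the names exchanged. Otherwise $y$ ends in $a$, and Lemma 5.3 gives
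$$K_y(b,b)\,K_a(a,a)=K_y(b,a)\,K_a(a,b).$$
The right side has order $2$, and $K_a(a,a)$ has order $0$. So $K_y(b,b)$ has order $2$, which means $\rho(bab)=y$.

*Length $n\ge4$.* The words obtained from $x$ by replacing one occurrence of $a$ with $aza$ form a class $\tilde C$. Since $\rho(aza)=a$, abstraction over $\{a,z\}$ maps each of them to $x$. Thus $TT_{\{a,b\}}[\tilde C]=T[\tilde C]$ is a multiple of the single word $\rho(x)$. It follows that
$$\rho(\mathrm{red}_\rho(\{a,b\},\tilde x))=\rho(x)\qquad\text{for every }\tilde x\in\tilde C.$$

Choose an occurrence of $a$ that is neither the first nor the last letter of $x$. Then $\tilde x=x_1zx_2$, where $x_1,x_2$ alternate and are shorter than $n$, and $x_2$ starts with $a$. So
$$\mathrm{red}_\rho(\{a,b\},\tilde x)=\nu(x_1)\,z\,\nu(x_2)\in\{aza,\ bza,\ baza\}.$$
These three words are alone in their classes. The rules $\rho$ and $\nu$ agree on them, by minimality or by Lemma 5.4. Therefore $\rho(x)=\nu(\tilde x)=\nu(x)$, which is the final contradiction. ∎

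### 5.5 Path Rules without Labels

*Proof of Thm. 4.7.* We first list the confluent tables. One has only silent states. Otherwise, consider the rule for distinct $a,b$. The rule $ab\to\varepsilon$ is not confluent at $abc$. The rules $ab\to a$ and $ab\to b$ each force $aa\to a$, by considering $aba$. If $ab$ has no rule, all three choices for $aa$ are confluent. This gives the six listed rules that do not mention runs.

Next, we show that keeping the first run is correct; keeping the last run is its mirror image. Let $A\subseteq B$. Reducing the $A$-blocks of a $B$-block leaves its first run intact, followed by a different letter or by nothing. This gives monotonic absorption.

For well-definedness, define weights as follows. Transitions from outside $A$ and self-loops in $A$ keep their probabilities. The other transitions inside $A$ get weight $0$. For $a\in A$ and $t\notin A$, let $Q(at)$ be the sum of $\mathbf P(awt)$ over all $w\in A^*$ that do not start with $a$. The function $T_A\mu$ is the product of these weights, so Lemma 2.2 applies.

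The eight rules differ in their values on $a$, $aa$, and $ab$. These words are alone in their classes, so comparing coefficients as in Lemma 5.1 shows that the rules are inequivalent.

Now let $\rho$ be correct. By Thm. 4.6, we may assume that it erases no non-empty word and that $aa\in I$. If $ab\in I$ for $a\ne b$, then $I=\mathbb U^*$, and $\rho$ is equivalent to the identity by Lemmas 5.1 and 5.2. Up to mirroring, we are left with $\rho(ab)=a$. The non-empty words of $I$ are then the single runs. We show that $\rho$ is equivalent to keeping the first run.

Take $W(a,a)=t$, $W(b,b)=u$, $W(a,b)>0$, and $W(b,a)=0$, all small. Lemma 5.3 yields
$$K_{a^m}(a,b)=t^{m-1}K_a(a,b),\qquad K_{b^m}(a,b)=u^{m-1}K_b(a,b).$$
Comparing coefficients, we obtain
$$\begin{aligned}\rho(a^ib^j)=a^m&\iff i\ge m\text{ and }\rho(a^{i-m+1}b^j)=a,\\ \rho(a^ib^j)=b^m&\iff j\ge m\text{ and }\rho(a^ib^{j-m+1})=b.\end{aligned}\tag{9}$$

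Suppose that $\rho(ab^j)\ne a$, with $j$ minimal. By (9), $\rho(ab^j)=b$. For a fresh $z$, the word $azb^j$ is alone in its class. By (6), its image is $\rho(ab^j)=b$ if we use $\{a,z\}$, and $\rho(ab)=a$ if we use $\{z,b\}$. So there is no such $j$, and (9) gives $\rho(a^ib^j)=a^i$ for all $i,j\ge1$.

Let $C$ be a class with exactly two letters $a,b$ and first letter $a$. Inserting a fresh $z$ into every transition $ab$ maps $C$ bijectively to a class $\tilde C$, and $T_{\{a,z\}}[\tilde C]=[C]$.

Take a word of $\tilde C$ with first run $a^i$. Its other $\{a,b\}$-blocks have the form $b^j$ or $b^ja^k$. Abstraction over $\{a,b\}$ therefore leaves $a^i$ followed by a word over $\{z,b\}$. Abstraction over $\{z,b\}$ turns the latter word into a single run, and $\rho$ then returns $a^i$. Hence
$$T[C]=TT_{\{z,b\}}T_{\{a,b\}}[\tilde C]$$
is the sum of the first runs of the words of $C$.

Classes with one letter lie in $I$. Classes with at least three letters follow by induction on the length from Lemma 5.4. ∎

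### 5.6 Rewards

We use the standard device of expressing an expectation as a logarithmic derivative.

*Proof of Thm. 4.8.* For small $\theta_0>0$, the inner matrix with entries $\mathbf P(st)e^{\theta_0|R(st)|}$ still has spectral radius below $1$. So $\mu R$ is absolutely summable, and sums of $\mu e^{\theta R}$ can be differentiated term by term for $|\theta|<\theta_0$.

By Lemma 2.2, $\mu e^{\theta R}$ is a positive multiple of a law. Hence so is $f_\theta=T_A(\mu e^{\theta R})$. Its support does not depend on $\theta$, and on that support
$$R_A=\frac{d}{d\theta}\log f_\theta\Big|_{\theta=0}.$$

For each state $a$ used by $T_A\mu$, fix a word $u_aav_a$ of $T_A\mu$. Let $y=y_1\cdots y_r$ be a non-empty word of $T_A\mu$. Then
$$f_\theta(y)\prod_{i=1}^rf_\theta(u_{y_i}y_iv_{y_i})=f_\theta(y_1v_{y_1})\,f_\theta(u_{y_r}y_r)\prod_{i=1}^{r-1}f_\theta(u_{y_i}y_iy_{i+1}v_{y_{i+1}}),$$
because both sides have $r+1$ factors and use the same transitions. Taking logarithmic derivatives expresses $R_A(y)$ as a sum of terms that each depend on one transition of $s_0yg$ only. If $\varepsilon$ is a word of $T_A\mu$, we give the transition $s_0g$ the reward $R_A(\varepsilon)$. This proves the first claim.

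Finally, $\mu R$ is absolutely summable and constant on classes. Lemma 5.1 therefore gives $T_BT_A(\mu R)=T_B(\mu R)$. Dividing by $T_BT_A\mu=T_B\mu$ yields $(R_A)_B=R_B$. ∎

## 6 Conclusion

Well-definedness and monotonic absorption come close to determining path abstraction. Among complete schemes, they leave only the choice of silent labels, priorities, and tie-breaking directions. Randomisation and dependence on the probabilities add nothing. For path rules under any of the conditions of Thm. 4.6, the correct operations are given by tables, whose correctness can be checked on words of length three. No correct path rule needs a separate proof for expected rewards.

We have not classified path rules with several labels that keep some self-loop, erase no non-empty word, and test states for equality. The two run rules show that tables do not suffice in this case. Our proofs have also not been mechanised. A formalisation of Thms. 4.4 and 4.8 on top of [9] would verify all confluent tables at once.
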